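# All-or-Nothing Preconditioning: The Gaussian Mechanism Pays $\sqrt\kappa$ for Private Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the condition number $\kappa$ affects least squares for private algorithms that see their data through adaptively chosen sums with Gaussian noise. This class includes sufficient statistics perturbation and noisy gradient descent with any clipping rule, optimizer, or learned preconditioner. With privacy budget $\rho$, reaching error $\alpha$ in dimension $d$ takes
$$\widetilde\Theta\left(\frac d{\alpha^2}+\frac d{\alpha\sqrt\rho}+\frac1{\sqrt\rho}\min\left\{\frac{d\sqrt\kappa}{\alpha},\,d^{3/2}\right\}\right)$$
samples. Thus plain gradient descent is minimax optimal in this class until there is enough data to learn the entire covariance. The lower bound allows unlimited computation and data reuse. It also covers Poisson subsampling, provided that batches are large or the number of gradients is subquadratic in $d$.

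## 1 Introduction

We give upper and lower bounds for private least squares algorithms built from the Gaussian mechanism. They match, up to logarithmic factors, over the whole range of condition numbers.

Without privacy, ordinary least squares (OLS) reaches error $\alpha$ from about $d/\alpha^2$ samples, whatever the condition number $\kappa$ of the covariance. The two standard private approaches each lose something.

Sufficient statistics perturbation releases noisy versions of $X^\top X$ and $X^\top y$ (Wang, 2018). Iterating it gives a preconditioner and leaves only a logarithmic dependence on $\kappa$ (Kamath et al., 2019). However, this takes about $d^{3/2}$ samples, as does any private spectral estimate of the covariance (Dwork et al., 2014; Kamath et al., 2022).

Noisy gradient descent is linear in $d$ but pays for conditioning. Its privacy cost in samples was reduced to about $\kappa d/(\alpha\varepsilon)+\kappa^2d/\varepsilon$ by Varshney et al. (2022), and then to $\sqrt\kappa\,d/(\alpha\varepsilon)$ by Liu et al. (2023).

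The ISSP algorithm of Brown et al. (2024a) avoids both losses by shaping its noise with an empirical covariance that it never releases. Most private learning does not work this way. It clips a statistic of each record, sums, adds Gaussian noise, and repeats. Brown et al. argue informally that first-order methods of this kind must pay a polynomial in $\kappa$. Their argument neither identifies the exponent nor applies to methods that change the geometry as they run. One might hope to beat $\sqrt\kappa$ through acceleration, a partly learned preconditioner, or statistics other than gradients. Lower bounds for general private algorithms cannot exclude this, because they must also hold for ISSP.

We prove that none of these ideas helps in the worst case. The exponent is $1/2$, and it stays $1/2$ until the sample is large enough to precondition completely.

### 1.1 Our Results

We study the following class of algorithms.

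**Definition 1 (Gaussian protocol).** A *Gaussian protocol* with budget $\rho$ and sampling rate $q\in(0,1]$ interacts with records $z_1,\dots,z_n$ for $T$ rounds. In round $t$ it uses the previous answers to choose functions $f_{t,1},\dots,f_{t,n}$ with values in $\mathbb R^D$, and receives
$$Y_t=\mu_t+N_t,\qquad \mu_t=\sum_{i=1}^n\theta_{t,i}f_{t,i}(z_i).$$
The noises $N_t\sim\mathcal N(0,I_D)$ and the coins $\theta_{t,i}\sim\mathrm{Bernoulli}(q)$ are independent and hidden. For every $i$, every $z$, and every sequence of answers, we require
$$\max_t\|f_{t,i}(z)\|\le1\qquad\text{and}\qquad q^2\sum_t\|f_{t,i}(z)\|^2\le\rho .$$
The protocol may be randomized, $T$ and $D$ are arbitrary, and the output is any function of the answers.

For $q=1$, such a protocol satisfies $2\rho$-concentrated differential privacy (Bun and Steinke, 2016; Feldman and Zrnic, 2021). This case includes public batch schedules and correlated-noise methods (Kairouz et al., 2021). For $q<1$, DP-SGD with noise multiplier $\varsigma\ge1$ has $\rho=q^2T/\varsigma^2$, which is the amplified budget used by the moments accountant (Abadi et al., 2016). In both cases one takes $\rho\approx\varepsilon^2/\log(1/\delta)$ to obtain $(\varepsilon,\delta)$-differential privacy.

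**Definition 2 (Linear model).** The class $\mathcal P_\kappa$ contains the laws of $(x,y)$ with $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and $y=\langle\beta,x\rangle+\mathcal N(0,\sigma^2)$, where $\kappa^{-1}I\preceq\Sigma\preceq I$, $\|\beta\|_\Sigma\le1$, and $1/2\le\sigma\le1$.

**Theorem 3 (Main Theorem).** *There are absolute constants $c,C>0$ for which the following holds. Let $d\ge C$, $\kappa\ge512$, $\rho\in(0,1]$, and $d\le n\le2^d$. Consider Gaussian protocols with budget $\rho$ and rate $q$, run on $n$ independent samples.*

1. *Suppose that*
$$n\sqrt\rho\le \frac{c\,d\sqrt{\min\{d,qn\}}}{\log d}.\tag{1}$$
*Then for every protocol there is a distribution in $\mathcal P_\kappa$ on which, with probability at least $1/30$,*
$$\|\hat\beta-\beta\|_\Sigma\ge c\min\left\{1,\ \frac{d\sqrt\kappa}{n\sqrt\rho\,\log d}\right\}.$$

2. *Without assuming (1), the same holds with the bound $c\min\{1,\sqrt{d/n}+d/(n\sqrt\rho)\}$.*

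3. *Let $\ell=\log(n\kappa)$. There is a protocol with $q=1$ that, on every distribution in $\mathcal P_\kappa$ and with probability at least $0.99$, achieves*
$$\|\hat\beta-\beta\|_\Sigma\le C\ell^2\left(\sqrt{\frac dn}+\frac{d\sqrt\kappa}{n\sqrt\rho}\right).$$
*If $n\sqrt\rho\ge Cd^{3/2}\ell^2$, the factor $\sqrt\kappa$ can be removed.*

Part 1 is the new contribution. Parts 2 and 3 recover known rates (Cai et al., 2023; Liu et al., 2023; Kamath et al., 2019). We prove them so that all the bounds refer to one model.

The batch size $qn$ drops out of (1) once it is at least $d$. For DP-SGD it also drops out whenever the expected number of per-example gradients, $nqT$, is at most $c^2d^2/\log^2d$.

The proof extends to two related problems.

**Corollary 4.** *Part 1 of Theorem 3 also holds for Gaussian mean estimation in Mahalanobis norm, and for well-specified logistic regression with subgaussian covariates. In each case $\kappa$ bounds the condition number of the covariance.*

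Section 2 analyzes statistics that are fixed in advance; its main result is Lemma 7. Section 3 reduces adaptive protocols to that case. Section 4 assembles the lower bounds, and Section 5 proves the upper bounds. The appendices contain further related work and the standard facts we use.

### 1.2 Optimality

The three parts of Theorem 3 together give the sample complexity.

**Corollary 5.** *Let $\alpha<c$ and $\kappa\ge 512$, and let $\kappa$, $1/\alpha$, and $1/\rho$ be at most polynomial in $d$. Among Gaussian protocols with $qn\ge d$, the number of samples needed for error $\alpha$ with probability $0.99$ is, up to powers of $\log d$,*
$$\frac d{\alpha^2}+\frac d{\alpha\sqrt\rho}+\frac1{\sqrt\rho}\min\left\{\frac{d\sqrt\kappa}{\alpha},\,d^{3/2}\right\}.$$

The two terms in the minimum correspond to no preconditioning and full preconditioning. Nothing in between does better. For constant $\alpha$ and $\varepsilon$ and inverse-polynomial $\delta$, ISSP uses $\widetilde O(d)$ samples. Its advantage over the best such protocol is therefore $\widetilde\Theta(\sqrt{\min\{\kappa,d\}})$, which is polynomial already at $\kappa=d^{0.01}$.

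The theorem has three limits. It concerns the budget of Definition 1, so it does not cover privacy analyses that exploit hidden intermediate answers. It is a worst case over spectra, and partial preconditioning can help when only a few eigenvalues are large. Finally, we do not know whether the batch size can be removed from (1).

### 1.3 Techniques

**The hard instance.** We split the covariates as $x=(a,b)$, with $b=Ma+s(g+yw)$. Here $M$ is a hidden random matrix, $g$ is Gaussian, $s\approx\kappa^{-1/2}$, and $w$ is the signal. A statistic is informative about $w$ to the extent that it correlates with the score $yg$. Without knowledge of $M$, one expects this correlation to be $O(s)$.

A protocol can, however, learn $M^\top v$ for some directions $v$, and then measure $\langle v,w\rangle$ at full strength. So we must bound the *dimension* spanned by the informative directions.

**Each informative direction costs $d$ nats.** We show that for any fixed list of $e^{O(d)}$ statistics, all correlations are $O(s)$ outside a subspace of half the dimension. The failure probability over $M$ is $e^{-d^2/\log d}$. To prove this, we extract the linear part of a statistic by evaluating it on random combinations of samples, in the spirit of Goldreich and Levin (1989). A collision estimate, as in the leftover hash lemma (Impagliazzo et al., 1989), then shows that few matrices $M$ are consistent with the result. Under (1), the transcript has too little information about $M$ to reach such a rare event.

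**Handling data reuse.** The relevant statistic for a record is its likelihood ratio, which depends on the realized noise. The noise and the transcript together reveal the exact sums, and these may reveal $M$. Hence the likelihood ratio is not a low-information function.

We resolve this with *shadow answers*, a second noisy copy of every sum that only the analysis sees. The difference between the copies is pure noise, and we use it to sample $e^{O(d)}$ guesses for the likelihood ratio. No guess need be close to the truth. But the protocol cannot adapt to the shadow noise, so reverse hypercontractivity shows that, in every direction, some guess is as informative as the truth. Integration by parts then gives the error bound, as in the van Trees inequality (Gill and Levit, 1995) and in tracing attacks (Dwork et al., 2015; Cai et al., 2023).

### 1.4 Notation

We write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Logarithms are natural and all functions are measurable. The absolute constants $c$ and $C$ may change between lines, and $d$ is always larger than a suitable constant.

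## 2 Analysis of Fixed Statistics

### 2.1 The Hard Instance

Set
$$m=\lceil d/\log d\rceil,\qquad p=d-m,\qquad s^2=512/\min\{\kappa,d\}.$$
Let $\pi$ be the law of an $m\times p$ matrix with independent $\mathcal N(0,1/p)$ entries. For such a matrix $M$ and a vector $w\in\mathbb R^m$, let $P_{M,w}$ be the law of $z=(x,y)$, where
$$x=(a,b),\qquad b=Ma+s(g+yw),$$
and $a\in\mathbb R^p$, $g\in\mathbb R^m$, and $y\in\mathbb R$ are independent standard Gaussians.

**Claim 6 (Instances Are Valid).** *Let $\|M\|\le3$ and $\|w\|\le1$. After dividing $x$ by $\sqrt{32}$, the law $P_{M,w}$ lies in $\mathcal P_\kappa$. In the original scale, every $\hat\beta=(\hat\beta_a,\hat\beta_b)$ satisfies*
$$\|s\hat\beta_b-w\|\le\|\hat\beta-\beta\|_\Sigma+\|w\|^3 .$$

*Proof.* Put $e=(b-Ma)/s=g+yw$. Given $x$, the label is Gaussian with mean $\langle w,e\rangle/(1+\|w\|^2)$ and variance $1/(1+\|w\|^2)$. So $\sigma^2\in[1/2,1]$, $\|\beta\|_\Sigma\le1$, and $s\beta_b=w/(1+\|w\|^2)$.

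The covariance of $(a,se)$ has eigenvalues in $[s^2,2]$. The map $(a,se)\mapsto x$ and its inverse both have norm at most $4$. Hence the eigenvalues of $\Sigma$ lie in $[s^2/16,32]$, which proves the first statement.

The contribution of $g$ to the variance gives $\|\hat\beta-\beta\|_\Sigma\ge s\|\hat\beta_b-\beta_b\|$. Since $\|s\beta_b-w\|\le\|w\|^3$, the second statement follows. ∎

A known rescaling changes neither the class of protocols nor the error, so we work in the original scale.

### 2.2 Rigidity of Slopes

For bounded $f:\mathbb R^d\to\mathbb R$, define its *slope* and norm by
$$J_M(f)=\mathbb E[g\,f(a,Ma+sg)],\qquad \|f\|_M^2=\mathbb E[f(a,Ma+sg)^2].$$
Let $\gamma=C_0s$ for a large absolute constant $C_0$. Given an ordered finite list $\mathcal F$ of bounded functions, build a subspace $U(M,\mathcal F)\subseteq\mathbb R^m$ greedily. Start from $U=\{0\}$. While some $f\in\mathcal F$ has $\|f\|_M\le1$ and $\operatorname{dist}(J_M(f),U)>\gamma$, extend $U$ by the slope of the first such $f$.

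**Lemma 7 (Rigidity).** *For every fixed list with $|\mathcal F|\le e^{20d}$,*
$$\Pr_{M\sim\pi}\big[\|M\|\le3\text{ and }\dim U(M,\mathcal F)>m/2\big]\le e^{-md}.$$

Throughout this section, let $k=\lfloor p/8\rfloor$. Then $k\ge d/20$, $s^2\ge21/k$, and $m+2k\le p/2$. The first step evaluates the linear part of a function on $k$ samples without knowing $M$.

**Claim 8 (Linearization).** *For bounded $f$ and $X\in\mathbb R^{d\times k}$, define $\Phi_f(X)=k\,\mathbb E_\omega[\omega f(X\omega)]$, where $\omega$ is uniform on the unit sphere of $\mathbb R^k$. Let the columns of $X$ be independent copies $(a_l,Ma_l+sg_l)$, and let $K_M(f)=\mathbb E[a\,f(a,Ma+sg)]$. Then*
$$\mathbb E\sum_{l=1}^k\big(\Phi_f(X)_l-\langle K_M(f),a_l\rangle-\langle J_M(f),g_l\rangle\big)^2\le3\|f\|_M^2 .$$

*Proof.* Expand $f(a,Ma+sg)$ into Hermite components $f^{(j)}$ in the standard Gaussian $(a,g)$. The degree-one component is $\langle K_M(f),a\rangle+\langle J_M(f),g\rangle$. Since $\mathbb E[\omega\omega^\top]=I/k$, the map $\Phi$ reproduces this component exactly.

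For unit vectors $\omega,\omega'$, the combinations $\sum_l\omega_l(a_l,g_l)$ and $\sum_l\omega'_l(a_l,g_l)$ are standard Gaussians with correlation $t=\langle\omega,\omega'\rangle$. The left side therefore equals
$$k^2\sum_{j\ne1}\|f^{(j)}\|^2\,\mathbb E[t^{j+1}],$$
with $\omega,\omega'$ independent. Terms with even $j$ vanish by symmetry. For odd $j\ge3$, we have $\mathbb E[t^{j+1}]\le\mathbb E[t^4]=3/(k(k+2))$. ∎

**Claim 9 (Steep Tuples Are Rare).** *Fix bounded functions $f_1,\dots,f_r$, where $m/2\le r\le m$. Let $J_M$ be the matrix with rows $J_M(f_j)$. Let $\mathcal S$ be the set of $M$ satisfying*
$$\|M\|\le3,\qquad \max_j\|f_j\|_M\le1,\qquad \det(J_MJ_M^\top)\ge\gamma^{2r}.$$
*Then $\pi(\mathcal S)\le(Cs/\gamma)^{rk/2}$, where $C$ does not depend on $C_0$.*

*Proof.* **One map serves every $M$.** Let $K_M$ and $\Phi(X)$ have rows $K_M(f_j)$ and $\Phi_{f_j}(X)$. For $M\in\mathcal S$, Bessel's inequality gives $\|K_M\|_F^2\le r$. Write $X=\binom AB$ and set
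$$W_M=\big[\,K_M-J_MM/s,\ \ J_M/s\,\big],$$
so that $W_M(a,Ma+sg)=K_Ma+J_Mg$. Define
$$\mathcal E_M=\big\{X:\ \|\Phi(X)-W_MX\|_F^2\le12r,\ \ \|B\|_F^2\le40mk\big\}.$$
For $M\in\mathcal S$ and $X$ as in Claim 8, we have $\mathbb E\|B\|_F^2\le10mk$. Claim 8 and Markov's inequality thus give $\Pr[\mathcal E_M]\ge1/2$.

**Counting collisions.** Let $\nu$ be the product of standard Gaussian measure on $A$ and Lebesgue measure on $B$. With respect to $\nu$, the sample has density
$$\varphi_M(X)=(2\pi s^2)^{-mk/2}\exp\big(-\|B-MA\|_F^2/2s^2\big).$$
The function $\int_{\mathcal S}\varphi_M\mathbf 1_{\mathcal E_M}\,d\pi(M)$ has $\nu$-integral at least $\pi(\mathcal S)/2$. It is supported on $\{\|B\|_F^2\le40mk\}$, which has $\nu$-measure at most $C^{mk}$. By Cauchy–Schwarz,
$$\pi(\mathcal S)^2\le C^{mk}\iint_{\mathcal S\times\mathcal S}\left(\int_{\mathcal E_M\cap\mathcal E_{M'}}\varphi_M\varphi_{M'}\,d\nu\right)d\pi(M)\,d\pi(M').\tag{2}$$

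Fix $M,M'\in\mathcal S$, and put $\Delta=M-M'$ and $H=s(W_M-W_{M'})$. Since $\Phi$ does not depend on $M$, we have $\|HX\|_F^2\le48rs^2$ on $\mathcal E_M\cap\mathcal E_{M'}$. Hence
$$\mathbf 1_{\mathcal E_M\cap\mathcal E_{M'}}\le\exp\big(24rk-k\|HX\|_F^2/2s^2\big).$$
With this bound, the inner integral factors over the $k$ columns.

For one column, the measure $\varphi_M\varphi_{M'}\,d\nu$ is a multiple of a centered Gaussian $\mathcal N(0,\Gamma)$. Its total mass is the density of $\mathcal N(0,\Delta\Delta^\top+2s^2I)$ at zero, which is at most $\det(\Delta\Delta^\top)^{-1/2}$. Its covariance satisfies
$$x^\top\Gamma^{-1}x=\|a\|^2+\frac{\|b-Ma\|^2+\|b-M'a\|^2}{s^2}\le\frac{21\|x\|^2}{s^2}.$$
Using $k/21\ge s^{-2}$, we get
$$\mathbb E_{x\sim\mathcal N(0,\Gamma)}\,e^{-k\|Hx\|^2/2s^2}=\det\big(I+ks^{-2}H\Gamma H^\top\big)^{-1/2}\le\det\big(I+s^{-2}HH^\top\big)^{-1/2}.$$
So the inner integral in (2) is at most
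$$e^{24rk}\det(\Delta\Delta^\top)^{-k/2}\det\big(I+s^{-2}HH^\top\big)^{-k/2}.\tag{3}$$

**Bounding the determinant.** Let $E=K_M-K_{M'}$, so $\|E\|_F^2\le4r$. Direct multiplication gives $J_M\Delta=sE-H\binom I{M'}$. Therefore
$$s^{-2}J_M\Delta\Delta^\top J_M^\top\preceq2EE^\top+20s^{-2}HH^\top .$$
For positive semidefinite $P,Q$ we have $\det(I+P+Q)\le\det(I+P)\det(I+Q)$. Also $\det(I+EE^\top)\le5^r$ by the AM–GM inequality. It follows that
$$\det\big(s^{-2}J_M\Delta\Delta^\top J_M^\top\big)\le100^r\det\big(I+s^{-2}HH^\top\big).$$

By eigenvalue interlacing, $\det(J_M\Delta\Delta^\top J_M^\top)$ is at least $\det(J_MJ_M^\top)$ times the product of the $r$ smallest eigenvalues of $\Delta\Delta^\top$. As $\|\Delta\|\le6$, it is at least $\gamma^{2r}36^{-m}\det(\Delta\Delta^\top)$. Substituting into (3) and (2) gives
$$\pi(\mathcal S)^2\le C^{mk}(s/\gamma)^{rk}\ \mathbb E_{M,M'\sim\pi}\det(\Delta\Delta^\top)^{-k}.$$

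The entries of $\Delta$ are independent $\mathcal N(0,2/p)$. So $\det(\Delta\Delta^\top)$ is distributed as $(2/p)^m\prod_{i=0}^{m-1}\chi^2_{p-i}$, with independent factors. Since $m+2k\le p/2$,
$$\mathbb E(\ch^2_{p-i})^{-k}=\prod_{j=1}^k\frac1{p-i-2j}\le(2/p)^k .$$
Thus $\mathbb E\det(\Delta\Delta^\top)^{-k}\le1$, and the claim follows from $m\le2r$. ∎

*Proof of Lemma 7.* Let $r=\lfloor m/2\rfloor+1$. On the event in the lemma, the first $r$ slopes selected have Gram–Schmidt lengths above $\gamma$. So $M$ lies in the set $\mathcal S$ of some $r$-tuple from $\mathcal F$. Because $k\ge d/20$, a large enough $C_0$ gives $(Cs/\gamma)^{k/2}\le e^{-22d}$. A union bound over tuples gives probability at most $e^{-2dr}\le e^{-md}$. ∎

## 3 Analysis of Shadow Answers

We will prove a lower bound on average over a prior, so we may fix the protocol's internal randomness. Draw $M\sim\pi$ and, independently, $w\sim\mathcal N(0,\tau^2I_m/m)$. The radius $\tau\le1/20$ is chosen in Section 4. Run the protocol on $Z=(z_1,\dots,z_n)\sim P_{M,w}^n$.

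The shadow answers are
$$Y'_t=\mu_t+\xi_t/\sqrt2,$$
where the $\xi_t$ are fresh standard Gaussians. The protocol never sees them. We write $Y,Y',N,\xi\in\mathbb R^{TD}$ for the concatenations over rounds, and set $\mathcal T=(Y,Y')$.

### 3.1 Information in the Transcript

We compare each sum with the sum over a small subsample. This is Maurey's sampling argument, familiar in privacy from Blum et al. (2008).

**Claim 10 (Transcripts Reveal Little).** *If (1) holds with a small enough $c$, then $I(M;\mathcal T)\le md/50$.*

*Proof.* Let $k_0=d/(50\log d)$. Let $\mathcal K$ contain each $i\in[n]$ with probability $k_0/n$, independently of everything else. By the chain rule and data processing,
$$I(M;\mathcal T)\le I(M;Z_{\mathcal K}\mid\mathcal K)+I(Z;\mathcal T\mid\mathcal K,Z_{\mathcal K}).$$
Since $w$ is independent of $M$, and the records are independent given $(M,w)$, the first term is at most
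$$k_0\,I(M;z_1\mid w)=\frac{k_0m}2\,\mathbb E\log\Big(1+\frac{\|a\|^2}{ps^2}\Big)\le\frac{k_0m}2\log(1+s^{-2})\le\frac{md}{100}.$$

The second term is at most the expected KL divergence of the law of $\mathcal T$ given $Z$ from any reference law determined by $(\mathcal K,Z_{\mathcal K})$. Take the reference that replaces each $\mu_t$ with
$$\tilde\mu_t=\frac{qn}{k_0}\sum_{i\in\mathcal K}f_{t,i}(z_i).$$
The two answers in a round have total precision $3$. By the chain rule and convexity, the divergence is at most $\frac32\sum_t\mathbb E\|\mu_t-\tilde\mu_t\|^2$, with the expectation taken in the real experiment.

There, the coefficients $\theta_{t,i}-(qn/k_0)\mathbf 1_{i\in\mathcal K}$ are centered and have variance at most $q+q^2n/k_0$. They are independent across $i$, and independent of $Z$ and of the round-$t$ queries. So the second term is at most
$$\frac32\,n^2\rho\left(\frac1{qn}+\frac1{k_0}\right),$$
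which is at most $md/100$ by (1). ∎

### 3.2 Likelihood Ratios

For a function $h$ of a labeled record, define
$$J_{M,w}(h)=\mathbb E_{P_{M,w}}[yg\,h(z)],\qquad\|h\|_{M,w}^2=\mathbb E_{P_{M,w}}[h(z)^2].$$
The vector $yg$ is the score of $P_{M,w}$ with respect to $w$. Its coordinates are orthonormal, so $\|J_{M,w}(h)\|\le\|h\|_{M,w}$.

For $u=(u_1,\dots,u_T)\in\mathbb R^{TD}$, put
$$h_{i,u}(z)=\prod_{t=1}^T\Big(1-q+q\exp\big(\langle u_t,f_{t,i}(z)\rangle-\tfrac32\|f_{t,i}(z)\|^2\big)\Big)-1 .$$
This function is determined by $i$, $u$, and $Y$. Let $\mathbb E_i$ denote expectation in the experiment where record $i$ is omitted from every sum. In that experiment, put $u^*=N+\sqrt2\,\xi$.

**Claim 11 (Removing a Record).** *Let $V\in\mathbb R^m$ be a function of $(M,w,\mathcal T)$ and independent randomness, with $\|V\|\le\|w\|+1$. Then*
$$\mathbb E\langle V,y_ig_i\rangle=\mathbb E_i\big\langle V,J_{M,w}(h_{i,u^*})\big\rangle,\qquad \mathbb E_i\big[\|h_{i,u^*}\|_{M,w}^2\,\big|\,M,w\big]\le C\rho .$$

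*Proof.* Condition on $(M,w)$, the other records, and their coins. Inserting $z_i=z$ shifts both answers in round $t$ by $f_{t,i}(z)$ with probability $q$. The likelihood ratio of $\mathcal T$, relative to the experiment without record $i$, is therefore $1+h_{i,u^*}(z)$. Integrating over $z\sim P_{M,w}$ and using $\mathbb E[yg]=0$ gives the identity.

Now fix $z$. Given the past, $u^*_t\sim\mathcal N(0,3I)$. Since $\|f_{t,i}(z)\|\le1$, the $t$-th factor has conditional mean $1$ and conditional second moment
$$1+q^2\big(e^{3\|f_{t,i}(z)\|^2}-1\big)\le\exp\big(20q^2\|f_{t,i}(z)\|^2\big).$$
Thus the squared partial product, divided by the product of these exponentials, is a supermartingale. The budget gives $\mathbb E_i[h_{i,u^*}(z)^2\mid M,w]\le e^{20\rho}-1\le C\rho$. Average over $z$ to finish. ∎

### 3.3 A List That Dominates the Likelihood Ratio

The next claim makes no continuity assumption, and its bound does not depend on the dimension.

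**Claim 12 (Correlated Guessing).** *Let $\xi,G_1,\dots,G_L$ be independent standard Gaussian vectors of equal dimension, and let $\xi^{(j)}=-\frac12\xi+\frac{\sqrt3}2G_j$. For every real function $\psi$,*
$$\Pr\Big[\psi(\xi)>\max_j\psi(\xi^{(j)})\Big]\le3L^{-1/4}.$$

*Proof.* We may assume $L>1$. Put $\eta=L^{-1/4}$, and choose $t$ with $\Pr[\psi(\xi)>t]\le\eta\le\Pr[\psi(\xi)\ge t]$. Let $\mathcal A=\{\psi\ge t\}$. Let $\mathcal B$ be the set of $\xi$ for which $\Pr[\xi^{(1)}\in\mathcal A\mid\xi]<\eta^3$. By Fact 17,
$$\eta^2\Pr[\mathcal B]^2\le\Pr[\xi\in\mathcal B,\ \xi^{(1)}\in\mathcal A]\le\eta^3\Pr[\mathcal B],$$
so $\Pr[\mathcal B]\le\eta$. Given $\xi\notin\mathcal B$, all the guesses miss $\mathcal A$ with probability at most $e^{-L\eta^3}\le\eta$. Outside these three events, $\psi(\xi)\le t\le\max_j\psi(\xi^{(j)})$. ∎

We now build the list. Let $\mathcal C$ be a $d^{-2}$-net of the unit ball of $\mathbb R^m$, with $|\mathcal C|\le(3d^2)^m\le e^{3d}$. Set $L=(3d^2|\mathcal C|)^4$. Draw fresh standard Gaussians $G_1,\dots,G_L\in\mathbb R^{TD}$, and put
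$$u^{(j)}=Y-Y'+\sqrt{3/2}\,G_j=N+\sqrt2\,\xi^{(j)}.\tag{4}$$
The first expression shows that $u^{(j)}$ can be computed from $(\mathcal T,G)$. The second, with $\xi^{(j)}$ as in Claim 12, has the same form as $u^*$.

Write $\bar h$ for $h$ clipped to $[-R,R]$, where $R=d\sqrt\rho$. Let $\mathcal F$ consist of the functions
$$(a,b)\ \mapsto\ \frac1{\lambda\sqrt\rho}\ \mathbb E_y\Big[y\,\bar h_{i,u^{(j)}}\big((a,b+syw'),y\big)\Big]$$
for $i\in[n]$, $j\in[L]$, $w'\in\mathcal C$, and $\lambda\in[d]$. This list is determined by $(\mathcal T,G)$, and $|\mathcal F|\le e^{20d}$ because $n\le2^d$. Let $\Pi$ be the orthogonal projector onto $U(M,\mathcal F)^\perp$.

Before scaling, the displayed function has slope $J_{M,w'}(\bar h_{i,u^{(j)}})$. By Cauchy–Schwarz, its norm is at most $\|\bar h_{i,u^{(j)}}\|_{M,w'}$. Take the least $\lambda$ with $\lambda\sqrt\rho\ge\|\bar h_{i,u^{(j)}}\|_{M,w'}$. The greedy stopping rule then gives, for all $i,j,w'$ and every transcript,
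$$\big\|\Pi J_{M,w'}(\bar h_{i,u^{(j)}})\big\|\le\gamma\big(\|\bar h_{i,u^{(j)}}\|_{M,w'}+\sqrt\rho\big).\tag{5}$$

**Lemma 13 (Most Directions Are Uninformative).** *Under (1), $\mathbb E\operatorname{tr}\Pi\ge0.45m$. Moreover, for every $i$, every $M$, and every $w$ with $\|w\|\le1$,*
$$\mathbb E_i\big[\|\Pi J_{M,w}(h_{i,u^*})\|\,\big|\,M,w\big]\le Cs\sqrt\rho .$$

*Proof.* Since $G$ is independent of $(M,\mathcal T)$, Claim 10 gives $I(M;\mathcal T,G)\le md/50$. By Lemma 7 and Fact 18, the event $\{\|M\|\le3,\ \dim U>m/2\}$ has probability at most $0.03$. Also $\Pr[\|M\|>3]\le e^{-p/2}$. This proves the first statement.

For the second, condition on $(M,w)$ and write $h=h_{i,u^*}$. Choose $w'\in\mathcal C$ with $\|w-w'\|\le d^{-2}$.

**From the list to the truth.** For $v\in\mathcal C$, define
$$\psi_v(u)=\big\langle v,J_{M,w'}(\bar h_{i,u})\big\rangle-\gamma\|\bar h_{i,u}\|_{M,w'} .$$
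Condition further on $Y$ and $N$. This fixes every $\psi_v$. It leaves $\xi$ standard Gaussian, because the protocol never saw $Y'$. By (4), Claim 12, and a union bound, with probability at least $1-d^{-2}$,
$$\psi_v(u^*)\le\max_j\psi_v(u^{(j)})\qquad\text{for all }v\in\mathcal C .$$

On this event, take any unit vector $v_0$ in the range of $\Pi$, and let $v$ be its nearest net point. Exchanging $v_0$ and $v$ changes each inner product by at most $R/d^2=\sqrt\rho/d$. So (5) yields
$$\|\Pi J_{M,w'}(\bar h)\|\le\gamma\|\bar h\|_{M,w'}+\gamma\sqrt\rho+2\sqrt\rho/d .$$
Off the event, the left side is at most $R$. This adds at most $\sqrt\rho/d$ in expectation.

**From $w'$ to $w$.** The slope $J_{M,w}(\bar h)$ is the gradient in $w$ of $\mathbb E_{P_{M,w}}\bar h$. Its derivative is $\mathbb E[y^2(gg^\top-I)\bar h]$, which has spectral norm at most $2R$. Likewise, the gradient of $\mathbb E_{P_{M,w}}\bar h^2$ has norm at most $R^2$. Hence
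$$\|J_{M,w}(\bar h)-J_{M,w'}(\bar h)\|\le2\sqrt\rho/d,\qquad\|\bar h\|_{M,w'}\le\|h\|_{M,w}+\sqrt\rho .$$

**Removing the clipping.** For a unit vector $v$, we have $\mathbb E[y^4\langle v,g\rangle^4]\le9$. The inequalities of Hölder and Chebyshev give
$$\|J_{M,w}(h-\bar h)\|\le\sqrt3\,\|h\|_{M,w}\,P_{M,w}(|h|>R)^{1/4}\le\sqrt3\,\|h\|_{M,w}^{3/2}R^{-1/2}.$$
By Claim 11, this has expectation at most $C\sqrt{\rho/d}$, and $\|h\|_{M,w}$ has expectation at most $C\sqrt\rho$. Add the three bounds, using $\gamma=C_0s$ and $d^{-1/2}\le s$. ∎

## 4 Error Analysis of Gaussian Protocols

Let $\hat w$ be the projection of $s\hat\beta_b$ onto the ball of radius $2\tau$, and set $V=\Pi(w-\hat w)$. Note that $\|V\|\le\|w\|+2\tau$.

**Claim 14 (Small Correlation Forces Error).** *Suppose that $\mathbb E\operatorname{tr}\Pi\ge0.45m$ and $|\sum_i\mathbb E\langle V,y_ig_i\rangle|\le0.05m$. Then, with probability at least $1/30$, the conditions of Claim 6 hold and $\|\hat\beta-\beta\|_\Sigma\ge\tau/20$.*

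*Proof.* Given $(M,Z)$, the pair $(\Pi,\hat w)$ is independent of $w$. The conditional law of $w$ is Gaussian, and its log-density has gradient $-mw/\tau^2+\sum_iy_ig_i$. As a function of $w$, the vector $V$ is affine with divergence $\operatorname{tr}\Pi$. Integration by parts gives
$$\mathbb E\operatorname{tr}\Pi=\frac m{\tau^2}\,\mathbb E\langle V,w\rangle-\sum_i\mathbb E\langle V,y_ig_i\rangle .$$
Hence $\mathbb E[\|\hat w-w\|\,\|w\|]\ge0.4\tau^2$.

Let $\mathcal E$ be the event that $\|w\|\le2\tau$ and $\|\hat w-w\|>\tau/10$. The Gaussian tail of $\|w\|$ gives
$$\mathbb E[\|\hat w-w\|\,\|w\|]\le0.1\tau^2+8\tau^2\Pr[\mathcal E]+C\tau^2e^{-cm}.$$
So $\Pr[\mathcal E,\ \|M\|\le3]\ge1/30$ for large $d$. On this event, Claim 6 gives $\|\hat\beta-\beta\|_\Sigma\ge\tau/10-8\tau^3\ge\tau/20$. ∎

*Proof of Theorem 3, part 1.* Apply Claim 11 to $V$. Use Lemma 13 when $\|w\|\le1$, and the bound $\|J_{M,w}(h)\|\le\|h\|_{M,w}$ otherwise. This gives
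$$|\mathbb E\langle V,y_ig_i\rangle|\le C\tau s\sqrt\rho+C\tau\sqrt\rho\,e^{-cm}\le C\tau s\sqrt\rho .$$
Claim 14 therefore applies with
$$\tau=\min\left\{\frac1{20},\ \frac{c'm}{ns\sqrt\rho}\right\}$$
for a small constant $c'$. If $\kappa\le d$, this is the claimed bound. If $\kappa>d$, then (1) makes $\tau$ at least a constant, which again suffices. Finally, average over the protocol's randomness and fix a valid pair $(M,w)$ with failure probability at least $1/30$. ∎

*Proof of Theorem 3, part 2.* Take $p=0$, $m=d$, $s=1$, and $\Pi=I$. Claims 6, 11, and 14 hold with the same proofs. Claim 11 bounds $|\sum_i\mathbb E\langle V,y_ig_i\rangle|$ by $C\tau n\sqrt\rho$. Cauchy–Schwarz bounds it by $3\tau\sqrt{nd}$. So we may take $\tau=\min\{1/20,\ c'\max\{d/(n\sqrt\rho),\sqrt{d/n}\}\}$. ∎

*Proof of Corollary 4.* Outside Claim 6, we used only that $y$ has a known law, is independent of $(a,g)$, and satisfies $\mathbb Ey^2=1$ and $\mathbb Ey^4\le3$. The argument also allows $\hat w$ to depend on $M$.

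With $y\equiv1$, the vector $x$ is Gaussian with mean $(0,sw)$. The Mahalanobis error of an estimate $\hat\mu$ is at least $\|(\hat\mu_b-M\hat\mu_a)/s-w\|$.

With $y$ uniform on $\{\pm1\}$, the logistic model holds with $\beta=2(-M^\top w,w)/s$. The error is at least $2\|s\hat\beta_b/2-w\|$.

In each case the eigenvalue bounds of Claim 6 still hold. Let $\hat w$ be the projection of the indicated estimate of $w$, and proceed as above. ∎

## 5 Utility Analysis of the Matching Protocols

This section proves part 3 of Theorem 3. Recall that $\ell=\log(n\kappa)$. Like Brown et al. (2024b), we analyze gradient descent by showing that clipping never occurs.

**Lemma 15 (Gradient Descent).** *For every $\kappa\ge1$, noisy gradient descent achieves error $C\ell^2(\sqrt{d/n}+d\sqrt\kappa/(n\sqrt\rho))$ with probability at least $0.995$.*

*Proof.* If the bound exceeds $1$, output $0$. Otherwise set
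$$T=\lceil4\kappa\log n\rceil,\qquad R_0=C\sqrt d\,\ell,\qquad \zeta=\frac{R_0}{2n}\sqrt{T/\rho}.$$
We may then assume $n\ge Cd\ell$ and $\zeta\sqrt{d\ell}\le1$. Starting from $\beta_0=0$, iterate
$$\beta_{t+1}=\beta_t+\frac1{2n}\sum_i\operatorname{clip}_{R_0}\big(x_i(y_i-\langle x_i,\beta_t\rangle)\big)+\zeta N_t ,$$
where $\operatorname{clip}_{R_0}$ projects onto the ball of radius $R_0$. This is a Gaussian protocol with budget $\rho$.

Consider the recursion without clipping, and let $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$. Assume the events of Fact 19 for the full sample and for each leave-one-out sample. The difference $\beta_t-\beta_{\rm ols}$ equals $-(I-\hat\Sigma/2)^t\beta_{\rm ols}$ plus a Gaussian with covariance at most $2\zeta^2\hat\Sigma^{-1}$. So, with high probability, for all $t\le T$,
$$\|\beta_t-\beta\|_\Sigma\le C\big(e^{-t/4\kappa}+\zeta\sqrt{d\ell}+\sqrt{d\ell/n}\big).\tag{6}$$
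At $t=T$ this is the claimed bound. It remains to show that no gradient exceeds $R_0$.

Let $\beta_t^{(-i)}$ be the unclipped iterates with term $i$ omitted and the same noise. They also satisfy (6), and they are independent of $(x_i,y_i)$. So, with high probability, all residuals $e'_t=y_i-\langle x_i,\beta_t^{(-i)}\rangle$ have magnitude at most $C\sqrt\ell$. Writing $e_t=y_i-\langle x_i,\beta_t\rangle$ and $\hat\Sigma_{-i}=\hat\Sigma-x_ix_i^\top/n$, we have
$$\beta_t-\beta_t^{(-i)}=\frac1{2n}\sum_{j<t}(I-\hat\Sigma_{-i}/2)^{t-1-j}x_i\,e_j .$$
Therefore
$$|e_t-e'_t|\le\frac{x_i^\top\hat\Sigma_{-i}^{-1}x_i}n\,\max_{j<t}|e_j|\le\frac12\max_{j<t}|e_j| .$$
It follows that $\max_t|e_t|\le2\max_t|e'_t|$. Since $\|x_i\|\le C\sqrt{d\ell}$, no clipping occurs. ∎

The second protocol follows Kamath et al. (2019) and Biswas et al. (2020).

**Lemma 16 (Full Preconditioning).** *If $n\sqrt\rho\ge Cd^{3/2}\ell^2$, a Gaussian protocol finds a matrix $A$ with $I/12\preceq A\Sigma A^\top\preceq I$, with probability at least $0.995$.*

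*Proof.* Assume the events of Fact 19. Start from $A_0=I/\sqrt2$. Write $S_j=A_j\hat\Sigma A_j^\top$, with least eigenvalue $\lambda_j$. Then $S_0\preceq I$ and $\lambda_0\ge1/(4\kappa)$. Split the budget equally over $\lceil\log_5(4\kappa)\rceil$ rounds.

While $S_j\preceq I$, we have $\|A_jx_i\|^2\le x_i^\top\hat\Sigma^{-1}x_i\le Cd\ell$. Query the outer products $(A_jx_i)(A_jx_i)^\top$, clipped at this Frobenius norm, and symmetrize the noisy average. With high probability, the result $\tilde S_j$ satisfies
$$\|\tilde S_j-S_j\|\le\frac{Cd^{3/2}\ell^2}{n\sqrt\rho}\le\frac1{10}.$$
Set $A_{j+1}=(\tilde S_j+I/10)^{-1/2}A_j$. Since $S_j\preceq\tilde S_j+I/10\preceq S_j+I/5$, we get $S_{j+1}\preceq I$ and $1/\lambda_{j+1}\le1+1/(5\lambda_j)$. After the last round, $\lambda_j\ge1/3$. Return $A_j/\sqrt2$. ∎

To complete part 3, apply Lemma 16 to half of the sample. Then apply Lemma 15, with condition number $12$, to the pairs $(Ax_i,y_i)$ in the other half, and multiply its output by $A^\top$.

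## Appendix A. Additional Related Work

**Restricted private algorithms.** Menart and Nikolov (2025) study optimizers that receive private messages about gradients. They bound the number of gradient evaluations, whereas we bound the number of samples and allow arbitrary queries. Cheu and Ullman (2021) separate the shuffle and pan-private models from central privacy for parity learning and feature selection. Without privacy, Braverman et al. (2020) bound the number of gradient queries needed for ill-conditioned regression. We know of no published sample lower bound for Gaussian protocols that grows polynomially with $\kappa$.

**Unknown covariance.** ISSP builds on the mean estimator of Brown et al. (2023), which was concurrent with that of Kuditipudi et al. (2023). Corollary 4 separates these estimators from Gaussian protocols as well. Gaucher et al. (2026) prove lower bounds on the cost of an unknown covariance for all private mean estimators. Their results concern Euclidean error, and Mahalanobis error with fewer than $d$ samples.

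**Efficient private regression.** Anderson et al. (2025) obtain an additive dependence on $\log(1/\delta)$ using about $d^2$ samples. Adil et al. (2026) study robust regression with fewer samples and derive consequences for efficient private algorithms. Our lower bound uses no computational assumption.

## Appendix B. Preliminaries

**Fact 17 (Reverse hypercontractivity; Borell, 1982; Mossel et al., 2006).** *Let $\xi,\xi'$ be jointly Gaussian standard vectors with $\mathbb E[\xi'\xi^\top]=\pm\frac12I$. For all sets $\mathcal A,\mathcal B$,*
$$\Pr[\xi\in\mathcal B,\ \xi'\in\mathcal A]\ge\Pr[\xi\in\mathcal B]^2\,\Pr[\xi'\in\mathcal A]^2 .$$

This is the two-function inequality with both exponents equal to $1/2$. The case of negative correlation follows by reflection.

**Fact 18.** *If an event has probability at most $e^{-t}$ under the product of the marginals of $(M,W)$, then it has probability at most $(I(M;W)+\log2)/t$ under their joint law.*

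This follows from data processing for KL divergence, applied to the indicator of the event.

**Fact 19 (Gaussian concentration; see Vershynin, 2018).** *Draw $n\ge Cd\ell$ samples from a law in $\mathcal P_\kappa$, where $\ell=\log(n\kappa)$. With probability at least $1-e^{-10\ell}$,*
$$\tfrac23\Sigma\preceq\hat\Sigma\preceq\tfrac32\Sigma,\qquad\max_ix_i^\top\Sigma^{-1}x_i\le Cd\ell,\qquad\|\beta_{\rm ols}-\beta\|_\Sigma\le C\sqrt{d\ell/n}.$$
*Also, an $m\times p$ matrix of independent standard Gaussians has norm at most $\sqrt m+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$.*
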